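\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[The admissible starting angle of PPINVIT]{The admissible starting angle of perturbed preconditioned inverse iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the perturbed preconditioned inverse iteration (PPINVIT) of Rohwedder, Schneider and Zeiser for the lowest eigenvalue of a symmetric, strongly positive operator. The preconditioner is fixed and has quality $\gamma_P<1$. Each step may be perturbed arbitrarily by up to $\gamma_\xi$ times the residual, where $0<\gamma_\xi<1-\gamma_P$. The known convergence theorem covers a cone of opening about $g^{1/2}$ around the eigenspace, in the energy inner product, where $g$ is the relative spectral gap. We prove that the same iteration converges, with the same asymptotic factor, in a cone of opening $c\,g^{b/2}$, where
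\[
b=\frac{1-\sqrt{1-\alpha^2}}{1+\sqrt{1-\alpha^2}},\qquad \alpha=\frac{\gamma_\xi}{1-\gamma_P}.
\]
For small gaps, the opening and the accompanying error bound are sharp in the worst case, up to constants depending only on $\gamma_P$ and $\gamma_\xi$. If $\alpha$ is replaced by nonincreasing tolerances $\alpha_n\le\alpha$, an opening independent of the gap can be guaranteed if and only if $\sum_n\alpha_n^2/(n+1)<\infty$.
\end{abstract}

\maketitle

\section{Introduction}

The ground state of a quantum system and the fundamental mode of an elastic body are eigenvectors for the lowest eigenvalue $\lambda_1$ of a symmetric problem $Au=\lambda Eu$. Adaptive wavelet and low-rank solvers for such problems evaluate the operators only approximately. A common model for their basic step is
\begin{equation}\label{eq:intro}
v^{n+1}=v^n-P^{-1}\bigl(Av^n-\lambda(v^n)Ev^n\bigr)+\xi^n ,
\end{equation}
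where $\lambda(\cdot)$ is the Rayleigh quotient, $P$ is a preconditioner of quality $\gamma_P$, and the perturbation $\xi^n$ is at most $\gamma_\xi$ times as large as the residual.

For matrices, the analysis of the unperturbed scheme goes back to D'yakonov and Orekhov \cite{do80}. Its sharp contraction factor was found by Knyazev and Neymeyr \cite{kn03,kn09}, see also \cite{aknoz17}. Following the local analysis in \cite{drsz08}, Rohwedder, Schneider and Zeiser \cite{rsz11} carried this factor over to operators and to perturbations with $\gamma_P+\gamma_\xi<1$. Yserentant \cite{y16} gave an elementary treatment, and Bachmayr, Kr\"amer and Pfeffer \cite{bkp26} recently refined estimates of \cite{rsz11} for a low-rank solver with a good initial guess.

The theorems in \cite{kn03,kn09,rsz11,y16} guarantee convergence to $\lambda_1$ when $\lambda(v^0)<\lambda_2$. If one only knows the angle between $v^0$ and the eigenspace, this requires an angle of order $\sqrt g$, where $g=1-\lambda_1/\lambda_2$. The accelerated methods of \cite{sc23,scb24} need still better starting vectors. The closest result on larger domains of convergence is due to Alimisis, Kressner, Shao and Vandereycken \cite{aksv24}. They obtain an explicit angle condition that does not involve the gap, for a variant of \eqref{eq:intro} with a different step size and without perturbations. The noisy power method of Hardt and Price \cite{hp14} allows large angles, but it needs noise that is small compared with the gap.

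Our first aim is to determine the admissible angle for \eqref{eq:intro} itself, under the assumptions of \cite{rsz11} on $P$ and $\xi^n$. For $\gamma_\xi>0$ put
\begin{equation}\label{eq:b}
\alpha=\frac{\gamma_\xi}{1-\gamma_P},\qquad \kappa=\sqrt{1-\alpha^2},\qquad b=\frac{1-\kappa}{1+\kappa},\qquad a=1-b .
\end{equation}
We show that an angle of order $g^{b/2}$ suffices, and that for small gaps this order cannot be improved in the worst case. The exponent is always below $1/2$. For the choice $\gamma_\xi=(1-\gamma_P)/2$ made in the algorithm of \cite{rsz11} it is
\[
b/2=(7-4\sqrt3)/2\approx 0.036,
\]
whatever the quality of the preconditioner. We also obtain a bound for the error after $n$ steps that is sharp in $n$, $g$ and the starting angle simultaneously. All these statements hold up to constants that depend only on $\gamma_P$ and $\gamma_\xi$. We have not optimized the constants, so the gain concerns small gaps.

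Our second aim is to find out how accurate the residuals must be for the gap to disappear from the angle condition. No fixed positive relative tolerance achieves this. Nonincreasing tolerances $\alpha_n\le\alpha$ achieve it exactly when $\sum\alpha_n^2/(n+1)$ converges. In particular, it is enough to tighten the tolerance by a logarithm of the step number.

The proofs use time-weighted Lyapunov functions, a standard tool for gradient methods \cite{bg19}. Relative errors in convex minimization are studied in \cite{gannot22,vg25,vasin26}, and exponents that depend on the error level occur in the lower bounds of \cite{vasin26}. Our examples use Gauss quadrature to pass from a spectral measure to a matrix, as is customary in lower bounds for Krylov methods, cf.\ \cite{nem92}.

The paper is arranged as follows. Section \ref{sec:setting} fixes the notation. Section \ref{sec:conv} states the results and proves the convergence estimates by way of a model iteration. Section \ref{sec:inexact} applies them to inexact operator applications. Section \ref{sec:examples} constructs the examples that prove sharpness.

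\section{Operator formulation}\label{sec:setting}

We work in the setting of \cite{rsz11}. Let $V$ and $H$ be real Hilbert spaces, with $V$ densely and continuously embedded in $H$, and let $|\cdot|$ be the norm of $H$. The operator $A:V\to V^*$ is bounded, symmetric and strongly positive, and $E:V\to V^*$ is given by $\langle Ev,w\rangle=(v,w)_H$. We write $\|v\|_A^2=\langle Av,v\rangle$ and $\|f\|_{A^{-1}}^2=\langle f,A^{-1}f\rangle$. For $v\ne0$ the Rayleigh quotient, the residual and the relative residual are
\[
\lambda(v)=\frac{\|v\|_A^2}{|v|^2},\qquad r(v)=Av-\lambda(v)Ev,\qquad \rho(v)=\frac{\|r(v)\|_{A^{-1}}}{\|v\|_A}.
\]

We assume that the spectrum of $Au=\lambda Eu$ is unbounded and begins with two isolated eigenvalues $0<\lambda_1<\lambda_2$ of finite multiplicity. Matrix problems are included: one adds an orthogonal summand with unbounded spectrum above $\lambda_2$, in which the iterates have no component. The eigenspace of $\lambda_1$ is denoted by $\mathcal E_1$. The relative error and the relative gap are
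\[
\delta(v)=1-\frac{\lambda_1}{\lambda(v)},\qquad g=1-\frac{\lambda_1}{\lambda_2}.
\]

Let $\phi_A(v,\mathcal M)\in[0,\pi/2]$ be the angle between $v$ and a subspace $\mathcal M$ in the inner product $\langle A\cdot,\cdot\rangle$. We write $\phi_A(v,w)$ if $\mathcal M$ is spanned by $w$. If $z\neq0$ is the component of $v$ orthogonal to $\mathcal E_1$, then $\delta(v)=\delta(z)\sin^2\phi_A(v,\mathcal E_1)$, and $\delta(z)$ can take any value in $[g,1)$. Hence
\begin{equation}\label{eq:angle}
g\sin^2\phi_A(v,\mathcal E_1)\le\delta(v)\le\sin^2\phi_A(v,\mathcal E_1),
\end{equation}
and the widest cone around $\mathcal E_1$ inside the set $\{\lambda(v)<\lambda_2\}$ is given by $\sin\phi_A(v,\mathcal E_1)\le\sqrt g$.

The preconditioner $P:V\to V^*$ is bounded, symmetric and strongly positive, and
\begin{equation}\label{eq:P}
\|\mathrm{Id}-P^{-1}A\|_A\le\gamma_P<1 .
\end{equation}
We fix $\gamma_\xi$ with $0<\gamma_\xi<1-\gamma_P$. Besides \eqref{eq:b} we use the abbreviations
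\[
h=1-\gamma_P,\qquad \gamma=\gamma_P+\gamma_\xi,\qquad q=1-(1-\gamma)g .
\]
The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\gamma_P$ and $\gamma_\xi$. The same holds for the constants implied by $O(\cdot)$.

\section{Perturbed preconditioned inverse iteration for large starting angles}\label{sec:conv}

In this section we state the three main results, Theorems \ref{thm:main}, \ref{thm:sharp} and \ref{thm:variable}, and prove their convergence assertions. The iteration is that of \cite{rsz11}.

\begin{definition}\label{def:ppinvit}
Let $0\le\alpha_n\le\alpha$. A \emph{PPINVIT sequence with tolerances $(\alpha_n)$} starts from $v^0\ne0$ and satisfies
\[
\tilde v^{n+1}=v^n-P^{-1}r(v^n)+\xi^n,\qquad v^{n+1}=\tilde v^{n+1}/|\tilde v^{n+1}|,
\]
where the $\xi^n\in V$ are arbitrary subject to
\begin{equation}\label{eq:xi}
\|\xi^n\|_A\le\alpha_n h\,\|r(v^n)\|_{A^{-1}} .
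\end{equation}
If no tolerances are mentioned we mean $\alpha_n=\alpha$. Then \eqref{eq:xi} is the condition $\|\xi^n\|_A/\|v^n\|_A\le\gamma_\xi\rho(v^n)$ of \cite{rsz11}.
\end{definition}

Such a sequence is well defined, and its Rayleigh quotients do not increase. Indeed, write $r=r(v^n)$ and $\tilde v^{n+1}=v^n-d$, so that $\|d-A^{-1}r\|_A\le\gamma\|r\|_{A^{-1}}$. Then
\[
\bigl\langle(A-\lambda(v^n)E)\tilde v^{n+1},\tilde v^{n+1}\bigr\rangle\le-2\langle r,d\rangle+\|d\|_A^2\le-(1-\gamma^2)\|r\|_{A^{-1}}^2 ,
\]
and $d=0$ if $r=0$.

The known convergence theorem, for the lowest eigenvalue, reads as follows. It is Theorem 3 in the arXiv version of \cite{rsz11}, and it rests on \cite{kn09}.

\begin{theorem}[\cite{rsz11}]\label{thm:known}
If a PPINVIT sequence satisfies $\lambda(v^n)<\lambda_2$, then $\lambda(v^{n+1})<\lambda_2$ and
\[
\frac{\lambda(v^{n+1})-\lambda_1}{\lambda_2-\lambda(v^{n+1})}\le q^2\,\frac{\lambda(v^n)-\lambda_1}{\lambda_2-\lambda(v^n)} .
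\]
\end{theorem}

We enlarge the set of starting vectors. For a vector $w$ with $\lambda(w)<\lambda_2$, call $m(w)=1-\delta(w)/g\in(0,1]$ its \emph{margin}.

\begin{theorem}\label{thm:main}
There are constants $c,C$ such that every PPINVIT sequence has the following properties.
\begin{enumerate}
\item[(i)] Suppose that some $w$ with $\lambda(w)<\lambda_2$ satisfies
\[
\tan\phi_A(v^0,w)\le c\,m(w)^{5/a}\,g^{b/2}.
\]
Then $\lambda(v^n)<\lambda_2$ for all $n\ge1/g$. In particular, the contraction estimate of Theorem \ref{thm:known} holds for these $n$.
\item[(ii)] If $\theta=\tan\phi_A(v^0,\mathcal E_1)\le c\,g^{b/2}$, then
\[
\delta(v^n)\le C\,\theta^2\Bigl(g+\frac1{n+1}\Bigr)^{1-b}q^{2n}\qquad\text{for all }n\ge0 .
\]
\end{enumerate}
\end{theorem}

The choice $w=v^0$ in (i) gives back the domain of Theorem \ref{thm:known}, while $w\in\mathcal E_1$ gives the cone in (ii). By \eqref{eq:angle}, the angle between $v^n$ and $\mathcal E_1$ tends to zero in both cases. We do not claim that the power of $m(w)$ is optimal. The dependence on $g$, $\theta$ and $n$ is optimal, in the following sense.

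\begin{theorem}\label{thm:sharp}
There are constants $c,C$ such that for every $0<g\le c$ there are a matrix problem with relative gap $g$ and a preconditioner satisfying \eqref{eq:P} with the following properties.
\begin{enumerate}
\item[(i)] Some PPINVIT sequence with $\tan\phi_A(v^0,\mathcal E_1)=Cg^{b/2}$ is orthogonal to $\mathcal E_1$ from some step on.
\item[(ii)] For every $0<\theta\le c\,g^{b/2}$ and every $n\ge0$, some PPINVIT sequence with $\tan\phi_A(v^0,\mathcal E_1)=\theta$ satisfies
\[
\delta(v^n)\ge c\,\theta^2\Bigl(g+\frac1{n+1}\Bigr)^{1-b}q^{2n}.
\]
\end{enumerate}
\end{theorem}

Thus a fixed relative tolerance never gives an admissible angle that is independent of the gap. The next theorem says how fast the tolerances have to decrease.

\begin{theorem}\label{thm:variable}
Let $0\le\alpha_n\le\alpha$ and $\Sigma=\sum_{n\ge0}\alpha_n^2/(n+1)$.
\begin{enumerate}
\item[(i)] There are constants $c,C,C_1$ with the following property. If $\Sigma<\infty$ and $\theta=\tan\phi_A(v^0,\mathcal E_1)$ satisfies $e^{C_1\Sigma}\theta^2\le c$, then every PPINVIT sequence with tolerances $(\alpha_n)$ obeys
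\[
\delta(v^n)\le Ce^{C_1\Sigma}\,\theta^2\Bigl(g+\frac1{n+1}\Bigr)q^{2n}\qquad\text{for all }n\ge0 .
\]
\item[(ii)] Let $(\alpha_n)$ be nonincreasing and $\Sigma=\infty$. For every $0<\theta\le1$ there are a matrix problem, a preconditioner satisfying \eqref{eq:P}, and a PPINVIT sequence with tolerances $(\alpha_n)$ and $\tan\phi_A(v^0,\mathcal E_1)=\theta$ that is orthogonal to $\mathcal E_1$ from some step on.
\end{enumerate}
\end{theorem}

Part (i) includes the unperturbed iteration with its usual step size. In that special case the explicit cone which \cite{aksv24} obtain for their variant may be wider than ours.

Preconditioners $P_n$ that change from step to step are covered as well. If all of them satisfy \eqref{eq:P}, the resulting sequence is a PPINVIT sequence for $P=A$ with the constants $(0,\gamma)$ in place of $(\gamma_P,\gamma_\xi)$. So Theorem \ref{thm:main} holds with $\alpha=\gamma$ in \eqref{eq:b}.

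Theorem \ref{thm:sharp} and Theorem \ref{thm:variable}(ii) are proved in Section \ref{sec:examples}. The remaining assertions will be derived from a model iteration.

\subsection{Analysis of a model iteration}\label{sec:model}

Let $X$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $T$ and $G$ be self-adjoint operators on $X$, not necessarily commuting, with
\[
h\le T\le2-h,\qquad 0\le G\le T .
\]
Put $F(x)=(Gx,x)$, $\|x\|_T^2=(Tx,x)$ and $\|x\|_{T^{-1}}^2=(T^{-1}x,x)$. Given $w\in X$ and a sequence $(x_n)$ in $X$, we write
\[
y_n=x_n-w,\qquad p_n=Gx_n,\qquad F_n=F(x_n),\qquad d_n=x_{n+1}-x_n .
\]
We assume that
\begin{equation}\label{eq:M1}
d_n=-p_n+\eta_n+\zeta_n,\qquad \|\eta_n\|_T\le\alpha_nh\|p_n\|_{T^{-1}},
\end{equation}
where $\alpha_n\le\alpha$, and that for some constants $c_0,C_0$
\begin{equation}\label{eq:M2}
\|\zeta_n\|\le C_0F_n\quad\text{whenever}\quad\|y_n\|^2+F_n\le c_0 .
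\end{equation}
The term $\zeta_n$ will account for the nonlinearity of the eigenvalue problem. Since $T\ge h$, we have $\|\eta_n\|\le\alpha_n\|p_n\|$.

The exponent $b$ is suggested by the flow $\dot y=-Gy+\eta$ with $\|\eta\|\le\alpha\|Gy\|$. Along this flow $\frac{d}{dt}F(y)\le-\|\dot y\|^2-\kappa^2\|Gy\|^2$, and completing a square shows that
\[
t^{a}\Bigl((1-\kappa)F(y)+\frac bt\|y\|^2\Bigr)
\]
does not increase. In discrete time an additional term $F(d_n)$ appears, and it need not be small. The following lemma trades it for a term that can be summed by parts. Define a quadratic form on $X\times X$ by
\[
Q(d,p)=h^{-1}\|d+p\|_T^2-2(d,p)-\alpha^2h\|p\|_{T^{-1}}^2 .
\]

\begin{lemma}\label{lem:form}
For all $d,p\in X$,
\begin{equation}\label{eq:Qa}
Q(d,p)-F(d)\ge\tfrac12\kappa^2h\|p\|^2 .
\end{equation}
Moreover, there is a linear map $K:X\times X\to X$ with $\|K(u,s)\|\le\|u\|+\|s\|$ such that for all $d,p,u,s\in X$
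\begin{equation}\label{eq:Qb}
Q(d,p)-F(d)\ge2(d,u)+2\kappa^2(p,s)-\|u\|^2-\kappa^2\|s\|^2-2\bigl(Gd,K(u,s)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The form $Q(d,p)-\|d\|_T^2-\kappa^2h\|p\|_{T^{-1}}^2$ is obtained by substituting $T$ for $\tau$ in the matrix
\[
\frac1h\begin{pmatrix}(1-h)\tau&\tau-h\\ \tau-h&(\tau^2-h^2)/\tau\end{pmatrix}.
\]
For $h\le\tau\le2-h$ its diagonal entries and its determinant $(\tau-h)(2-h-\tau)/h$ are nonnegative. By the spectral theorem the form is nonnegative. Together with $G\le T\le2$ this gives \eqref{eq:Qa}.

From $T\ge h$ we get $Q(d,p)\ge Q_0(d,p):=\|d\|^2+\kappa^2\|p\|^2$. Hence the bilinear form $Q[\cdot,\cdot]$ is an equivalent inner product on $X\times X$. For $z_0=(u,s)$ let $z_1=(u_1,s_1)$ solve $Q[z_1,\cdot]=Q_0[z_0,\cdot]$, and set $K(u,s)=u_1$. Then
\[
Q(z_1)=Q_0[z_0,z_1]\le Q_0(z_0)^{1/2}Q(z_1)^{1/2},
\]
so that $\|u_1\|^2\le Q(z_1)\le Q_0(z_0)$. With $z=(d,p)$, inequality \eqref{eq:Qa} applied to $z-z_1$ yields
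\[
0\le Q(z)-F(d)-2Q_0[z_0,z]+Q(z_1)+2(Gd,u_1)-F(u_1).
\]
Since $Q(z_1)\le Q_0(z_0)$ and $F(u_1)\ge0$, this implies \eqref{eq:Qb}.
\end{proof}

We have $F_{n+1}-F_n=2(d_n,p_n)+F(d_n)$ and $d_n+p_n=\eta_n+\zeta_n$. Therefore \eqref{eq:M1} and the definition of $Q$ give
\begin{equation}\label{eq:energy}
F_{n+1}-F_n\le-\bigl(Q(d_n,p_n)-F(d_n)\bigr)+C\|\zeta_n\|\bigl(\|p_n\|+\|\zeta_n\|\bigr).
\end{equation}
We set $c_1=\kappa^2h/4$ and turn to the central estimate.

\begin{proposition}\label{prop:model}
Let $\mu=F(w)$ and $B_n=\|y_0\|^2(n+1)^b+\mu(n+1)$. There are constants $c,C$ such that $B_n\le c$ implies $\|y_n\|^2\le CB_n$ and
\[
\sqrt{F_n}\le\bigl(1+C(n+1)^{-a/4}+CB_n^{1/4}\bigr)\sqrt\mu+C\|y_0\|(n+1)^{-a/2}.
\]
\end{proposition}

\begin{proof}
Let $t_0\ge1$ and put
\[
t_n=n+t_0,\qquad \tilde B_n=t_0\|y_0\|^2t_n^b+\mu t_n,\qquad \omega_n=t_n^{-a/4}+\tilde B_n^{1/4},
\]
\[
Z_n=F_n+\frac{\|y_n\|^2}{(1+\kappa)t_n}.
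\]
We take $t_0$ large and consider an index $N$ for which $\tilde B_N$ is small. Then all $\omega_n$ with $n\le N$ lie below a threshold, which depends only on $\gamma_P,\gamma_\xi$ and will be lowered finitely many times. Until the end of the proof no constant depends on $t_0$. We have
\begin{equation}\label{eq:omega}
t_n^{-1/4}\le\omega_n,\qquad\omega_{n+1}\le(1+1/t_n)\omega_n,\qquad\sum_{n\le N}\omega_n/t_n\le C,
\end{equation}
the last because $\tilde B_n\le(t_n/t_N)^b\tilde B_N$. We prove by induction that
\begin{equation}\label{eq:ind}
t_nZ_n\le\omega_n^2\qquad(n\le N).
\end{equation}
For $n=0$ this follows from $Z_0\le2\mu+5\|y_0\|^2$, which gives $t_0Z_0\le5\tilde B_0$. In the first three steps we assume \eqref{eq:ind} for some $n<N$ and drop the index $n$.

\emph{Step 1: descent.} Put $\Theta=\|p\|^2+Z/t$. Since $\|y\|^2+F\le2tZ\le2\omega^2$, condition \eqref{eq:M2} applies and gives $\|\zeta\|\le C_0Z\le C_0\omega\sqrt{Z/t}$. Consequently
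\begin{equation}\label{eq:sizes}
\|d\|^2+\|p_{n+1}\|^2+\|y\|^2/t^2\le C\Theta,\qquad\|\zeta\|(\|p\|+\|\zeta\|)\le C\omega\Theta .
\end{equation}
From \eqref{eq:energy} and \eqref{eq:Qa} we obtain
\begin{equation}\label{eq:descent}
F_{n+1}-F\le-c_1\|p\|^2+C\omega Z/t .
\end{equation}

\emph{Step 2: the Lyapunov function.} Define $S_t=\min\{G,t^{-1/2}\}$ by the functional calculus. The corresponding scalar inequalities show that
\begin{gather*}
0\le S_t\le t^{-1/2},\qquad S_t^2\le GS_t\le t^{-1/2}G,\qquad0\le G-S_t\le t^{1/2}G^2,\\
0\le S_t-S_{t+1}\le t^{-1/2}G^2,\qquad\|(S_t-S_{t+1})x\|\le t^{-1}\|Gx\| .
\end{gather*}
For the second line, note that the difference vanishes on $[0,(t+1)^{-1/2}]$ and never exceeds $t^{-3/2}/2$. For every index $j$ let
\[
s_j=S_{t_j}x_j,\qquad u_j=\frac b{t_j}y_j-\kappa s_j,\qquad\hat u_j=K(u_j,s_j),
\]
\[
W_j=F_j-\kappa(s_j,x_j)+\frac b{t_j}\|y_j\|^2-2(p_j,\hat u_j).
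\]
We insert $u$ and $s$ into \eqref{eq:Qb} and use $(p,s)\ge\|s\|^2$. Then \eqref{eq:energy} and \eqref{eq:sizes} give
\begin{equation}\label{eq:test}
F_{n+1}-F-2\kappa(d,s)+\frac{2b}t(d,y)-2(Gd,\hat u)\le\frac{b^2}{t^2}\|y\|^2-\frac{2b\kappa}t(y,s)+C\omega\Theta .
\end{equation}
Next we compute the increments of the terms in $W$. By \eqref{eq:sizes} and the properties of $S_t$,
\begin{align*}
(s_{n+1},x_{n+1})-(s,x)&=2(d,s)+(S_td,d)-\bigl((S_t-S_{t+1})x_{n+1},x_{n+1}\bigr)\\
&=2(d,s)+O(t^{-1/2}\Theta),\\
\frac{\|y_{n+1}\|^2}{t+1}-\frac{\|y\|^2}t&=\frac2t(d,y)-\frac{\|y\|^2}{t^2}+O(t^{-1}\Theta),\\
(p_{n+1},\hat u_{n+1})-(p,\hat u)&=(Gd,\hat u)+(p_{n+1},\hat u_{n+1}-\hat u)=(Gd,\hat u)+O(t^{-1/2}\Theta).
\end{align*}
In the last line we used the linearity and boundedness of $K$, together with
\[
\|s_{n+1}-s\|\le t^{-1/2}\|d\|+t^{-1}\|p_{n+1}\|,\qquad
\Bigl\|\frac{y_{n+1}}{t+1}-\frac yt\Bigr\|\le\frac{\|d\|}t+\frac{\|y\|}{t^2}.
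\]
Combining these identities with \eqref{eq:test} yields
\[
W_{n+1}-W\le-\frac{b(1-b)}{t^2}\|y\|^2-\frac{2b\kappa}t(y,s)+C\omega\Theta .
\]
The value of $b$ is such that $b(1-b)=a(1-\kappa)/(1+\kappa)$ and $2b\kappa=a(1-\kappa)$. Furthermore, by the Cauchy--Schwarz inequality for the form $(S_t\cdot,\cdot)$,
\[
(y,s)=(S_tx,x)-(S_tx,w)\ge F-t^{1/2}\|p\|^2-\sqrt{F\mu}.
\]
We conclude that
\begin{equation}\label{eq:W}
\frac{W_{n+1}-W}{1-\kappa}\le-\frac at\bigl(Z-\sqrt{Z\mu}\bigr)+C\omega\Theta .
\end{equation}

\emph{Step 3: absorbing the error terms.} For every index we have the identity
\[
\frac W{1-\kappa}=Z+\frac\kappa{1-\kappa}\bigl((G-S_t)x,x\bigr)-\frac2{1-\kappa}(p,\hat u).
\]
Here $|(p,\hat u)|\le Ct^{-1/4}Z$, because $\|p\|^2\le2F$, $\|s\|^2\le t^{-1/2}F$ and $\|y\|^2/t^2\le2Z/t$. For a number $L>0$ put $U_j=W_j/(1-\kappa)+L\omega_jF_j$. Then, again for every index,
\begin{equation}\label{eq:compare}
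(1-C\omega)Z\le U\le\bigl(1+(C+L)\omega\bigr)Z+C\min\{Z,\,t^{1/2}\|p\|^2\}.
\end{equation}
By \eqref{eq:descent} and \eqref{eq:omega},
\[
\omega_{n+1}F_{n+1}-\omega F\le-c_1\omega\|p\|^2+C\omega Z/t .
\]
We add $L$ times this to \eqref{eq:W}, and use the upper bound in \eqref{eq:compare} to replace $-aZ/t$ by $-aU/t$. The result is
\[
U_{n+1}-U\le-\frac at\bigl(U-\sqrt{Z\mu}\bigr)+(C_2-Lc_1)\omega\|p\|^2+C(1+L)\frac{\omega Z}t,
\]
where $C_2$ does not depend on $L$. Choose $L=C_2/c_1$. Since $0\le Z\le(1+C\omega)U$, we arrive at
\[
U_{n+1}\le U-\frac at\bigl(U-\sqrt{U\mu}\bigr)+\frac{C\omega}t\bigl(U+\sqrt{U\mu}\bigr).
\]
If $U=0$, then $U_{n+1}=0$. Otherwise we use $\sqrt{U_{n+1}}\le\sqrt U+(U_{n+1}-U)/(2\sqrt U)$. In both cases the numbers $\Delta_j=(\sqrt{U_j}-\sqrt\mu)_+$ satisfy
\begin{equation}\label{eq:rec}
\Delta_{n+1}\le\Bigl(1-\frac a{2t_n}+\frac{C\omega_n}{t_n}\Bigr)\Delta_n+\frac{C\omega_n}{t_n}\sqrt\mu .
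\end{equation}

\emph{Step 4: closing the induction.} Let $n\le N$, and suppose that \eqref{eq:ind} holds for all smaller indices. By \eqref{eq:omega}, the product of the factors in \eqref{eq:rec} with indices $j,\dots,n-1$ is at most $C(t_j/t_n)^{a/2}$. We also have $\omega_j\le(t_n/t_j)^{a/4}\omega_n$ for $j\le n$, and $\Delta_0\le C\sqrt{Z_0}$. Hence
\[
\Delta_n\le C(t_0/t_n)^{a/2}\bigl(\|y_0\|+\sqrt\mu\bigr)+C\omega_n\sqrt\mu .
\]
The lower bound in \eqref{eq:compare} now gives
\begin{equation}\label{eq:final}
\sqrt{Z_n}\le\bigl(1+C\omega_n+C(t_0/t_n)^{a/2}\bigr)\sqrt\mu+C(t_0/t_n)^{a/2}\|y_0\| .
\end{equation}
In particular $t_nZ_n\le C\tilde B_n$. For small $\tilde B_N$ this is at most $\tilde B_n^{1/2}\le\omega_n^2$, which completes the induction.

Finally, $t_0$ depends only on $\gamma_P$ and $\gamma_\xi$. So $t_n$ is comparable to $n+1$ and $\tilde B_n$ is comparable to $B_n$. The assertions follow from \eqref{eq:final} and $\|y_n\|^2\le2t_nZ_n$.
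\end{proof}

For decreasing tolerances a simpler Lyapunov function is enough.

\begin{proposition}\label{prop:variable}
Let $Gw=0$ and $C_1=2/c_1$. There are constants $c,C$ such that $e^{C_1\Sigma}\|y_0\|^2\le c$ implies
\[
\|y_n\|^2+(n+1)F_n\le Ce^{C_1\Sigma}\|y_0\|^2\qquad\text{for all }n\ge0 .
\]
\end{proposition}

\begin{proof}
Put $t_n=n+18/c_1$ and $Y_n=\|y_n\|^2+t_nF_n$. Suppose that $Y_n$ is below a sufficiently small constant, and drop the index $n$. Since $F=(p,y)$, condition \eqref{eq:M2} gives $\|\zeta\|\le C_0F\le C_0\|y\|\|p\|$. Hence $\|d\|\le3\|p\|$ and $2(\zeta,y)\le F$. Moreover, \eqref{eq:energy} and \eqref{eq:Qa} give $F_{n+1}\le F-c_1\|p\|^2$. From \eqref{eq:M1} we get
\[
\|y_{n+1}\|^2\le\|y\|^2-F+2\alpha_n\|p\|\|y\|+9\|p\|^2 ,
\]
and therefore
\[
Y_{n+1}\le Y_n+2\alpha_n\|p\|\|y\|-\frac{c_1t_n}2\|p\|^2\le\Bigl(1+\frac{C_1\alpha_n^2}{n+1}\Bigr)Y_n .
\]
As $Y_0\le C\|y_0\|^2$, the smallness of $Y_n$ and the assertion follow by induction.
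\end{proof}

\subsection{Reduction to the model iteration}

We now bring PPINVIT into the form \eqref{eq:M1}, \eqref{eq:M2}. Take $X=V$ with the inner product $\langle P\cdot,\cdot\rangle$, and
\[
T=P^{-1}A,\qquad G=P^{-1}(A-\lambda_1E).
\]
Both operators are self-adjoint on $X$, and $0\le G\le T$. By \eqref{eq:P} the spectrum of $T$ lies in $[h,2-h]$. We have
\[
\|v\|_T=\|v\|_A,\qquad\|P^{-1}f\|_{T^{-1}}=\|f\|_{A^{-1}},\qquad F(v)=\delta(v)\|v\|_A^2 .
\]

Let $\|w\|_A=1$ and $\theta=\tan\phi_A(v^0,w)<\infty$. After changing the sign of $w$ if necessary, a positive multiple of $v^0$ has the form $x_0=w+y_0$, where $y_0$ is $A$-orthogonal to $w$ and $\|y_0\|_A=\theta$. The step in Definition \ref{def:ppinvit} and the bound \eqref{eq:xi} are homogeneous. We may therefore omit the normalization and obtain positive multiples $x_n$ of $v^n$ with $x_{n+1}=x_n-P^{-1}r(x_n)+\xi_n$.

Write $r(x_n)=Pp_n-f_n$ with $f_n=(\lambda(x_n)-\lambda_1)Ex_n$. Then
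\[
\|\xi_n\|_A\le\alpha_nh\|p_n\|_{T^{-1}}+\|f_n\|_{A^{-1}} .
\]
So we can split $\xi_n$ into two multiples of itself, $\xi_n=\eta_n+\xi_n'$, where $\eta_n$ satisfies the bound in \eqref{eq:M1} and $\|\xi_n'\|_A\le\|f_n\|_{A^{-1}}$. Thus \eqref{eq:M1} holds with $\zeta_n=P^{-1}f_n+\xi_n'$, and $\|\zeta_n\|_A\le3\|f_n\|_{A^{-1}}$. Since $\lambda(x_n)-\lambda_1=F_n/|x_n|^2$ and $\|Ex_n\|_{A^{-1}}\le|x_n|/\sqrt{\lambda_1}$, we have
\[
\|f_n\|_{A^{-1}}\le\frac{F_n}{\sqrt{\lambda_1}\,|x_n|}=\frac{F_n}{\sqrt{\|x_n\|_A^2-F_n}} .
\]
If $\|y_n\|^2+F_n\le1/32$, then $\|y_n\|_A\le1/4$ and the denominator exceeds $1/2$. This proves \eqref{eq:M2} with $c_0=1/32$ and $C_0=6h^{-1/2}$.

Now Proposition \ref{prop:model} applies with $\mu=\delta(w)$. We divide its estimate by $\|x_n\|_A\ge1-\|y_n\|_A$ and obtain
\begin{equation}\label{eq:key}
\sqrt{\delta(v^n)}\le\bigl(1+C(n+1)^{-a/4}+CB^{1/4}\bigr)\sqrt{\delta(w)}+C\theta(n+1)^{-a/2},
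\end{equation}
provided that $B=\theta^2(n+1)^b+\delta(w)(n+1)\le c$. The gap does not enter this estimate.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Write $m=m(w)$, so that $\sqrt{\delta(w)}\le(1-m/2)\sqrt g$. Let $\sigma\in(0,1)$ be a small constant and put $N=\lfloor\sigma m^4/g\rfloor$. The constant $c$ of the theorem is chosen after $\sigma$. Since the Rayleigh quotients do not increase, it suffices to find one $n\le1/g$ with $\delta(v^n)<g$.

Suppose first that $N\ge(\sigma m)^{-4/a}$. We use \eqref{eq:key} with $n+1=N$. If $c^2\le\sigma$, then $B\le2\sigma m^4$. Also $N^{-a/4}\le\sigma m$. For small $\sigma$ the estimate is therefore applicable, and the factor in front of $\sqrt{\delta(w)}$ is at most $1+m/4$. Since $N\ge\sigma m^4/(2g)$ and $a+b=1$, the last term in \eqref{eq:key} is at most
\[
Cc\,(2/\sigma)^{a/2}m^{5/a-2a}\sqrt g\le\frac m8\sqrt g
\]
for small $c$. Hence $\sqrt{\delta(v^{N-1})}\le(1-m/8)\sqrt g$.

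Suppose now that $N<(\sigma m)^{-4/a}$. Then $\sigma m^4/g<N+1\le2(\sigma m)^{-4/a}$, so $\sqrt g$ is at least a constant times $m^{2+2/a}$. As $5/a\ge3+2/a$, we get $\theta\le m\sqrt g/4$ for small $c$. The function $\sqrt F$ is a seminorm bounded by $\|\cdot\|_A$, and $\|x_0\|_A\ge1$. Thus $\sqrt{\delta(v^0)}\le\sqrt{\delta(w)}+\theta<\sqrt g$.

(ii) Let $w$ be the normalized $A$-orthogonal projection of $v^0$ onto $\mathcal E_1$, and let $N=\lceil1/g\rceil$. Then $\delta(w)=0$. For $n\le N$ we have $B\le3c^2$, so \eqref{eq:key} gives
\[
\delta(v^n)\le C\theta^2(n+1)^{-a}\qquad(n\le N).
\]
In particular $\delta(v^N)\le C\theta^2g^a\le g/2$ for small $c$. The quotient in Theorem \ref{thm:known} equals $(\lambda_1/\lambda_2)\,\delta/(g-\delta)$. Therefore
\[
\delta(v^n)\le2\delta(v^N)q^{2(n-N)}\qquad(n\ge N).
\]
Finally, $q=(1-g)+g\gamma\ge\gamma^g$ and $gN\le2$, so that $q^{2N}\ge\gamma^4$. The last two displays now give the assertion.
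\end{proof}

The proof of (i) uses $\lambda_2$ only through the number $g\in(0,1)$. Hence the conclusion $\lambda(v^n)<\bar\lambda$ for $n\ge1/g$ holds for any level $\bar\lambda>\lambda_1$, for instance a higher eigenvalue, if $\bar\lambda$ replaces $\lambda_2$ in the hypothesis and in the definitions of $g$ and $m(w)$.

\begin{proof}[Proof of Theorem \ref{thm:variable}(i)]
Choose $w$ and $N$ as in the proof of Theorem \ref{thm:main}(ii). Then $Gw=0$, and Proposition \ref{prop:variable} yields $\delta(v^n)\le Ce^{C_1\Sigma}\theta^2/(n+1)$ for all $n$. For small $c$ this gives $\delta(v^N)\le g/2$, and we conclude with Theorem \ref{thm:known} as before.
\end{proof}

\section{Inexact applications of the operators}\label{sec:inexact}

In an adaptive method the perturbations come from approximate evaluations of $A$ and $E$. In this section we check that the tolerance selection of \cite{rsz11}, which halves the tolerance until a computable test is passed, works in the larger domain as well. The argument is theirs, with $\lambda(v^0)$ in place of $\lambda_2$ and with step-dependent tolerances.

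Suppose that for $0<\varepsilon\le1/2$ we can compute $A_\varepsilon(v)\in V^*$ and $E_\varepsilon(v)\in H^*$ with
\[
\|A_\varepsilon(v)-Av\|_{A^{-1}}\le\varepsilon\|v\|_A,\qquad\|E_\varepsilon(v)-Ev\|_{H^*}\le\varepsilon|v| .
\]
Define
\[
\lambda_\varepsilon=\frac{\langle A_\varepsilon(v),v\rangle}{\langle E_\varepsilon(v),v\rangle},\qquad r_\varepsilon=A_\varepsilon(v)-\lambda_\varepsilon E_\varepsilon(v),\qquad\rho_\varepsilon=\frac{\|r_\varepsilon\|_{P^{-1}}}{\|v\|_P},
\]
and fix a number $\Gamma\ge8\sqrt{\lambda(v^0)/\lambda_1}$. If $\tan\phi_A(v^0,\mathcal E_1)\le1$, then by \eqref{eq:angle} one can take $\Gamma=12$.

\begin{lemma}\label{lem:inexact}
Let $\lambda(v)\le\lambda(v^0)$, $\rho(v)>0$ and $0<\alpha_n\le\alpha$. Start with $\varepsilon=1/2$ and halve $\varepsilon$ until $8\Gamma\varepsilon\le h\alpha_n\rho_\varepsilon$. This procedure stops with
\[
\varepsilon\ge\frac{h^2\alpha_n}{32\,\Gamma}\,\rho(v),
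\]
and $v-P^{-1}r_\varepsilon$ is a PPINVIT step whose perturbation satisfies \eqref{eq:xi}.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(v)$, $r=r(v)$ and $\rho=\rho(v)$. The quotient $\lambda_\varepsilon/\lambda$ lies between $(1-\varepsilon)/(1+\varepsilon)$ and its reciprocal. Hence $\lambda_\varepsilon\le3\lambda$ and $|\lambda_\varepsilon-\lambda|\le4\varepsilon\lambda$. Using $\|f\|_{A^{-1}}\le\lambda_1^{-1/2}\|f\|_{H^*}$ we find
\[
\|r_\varepsilon-r\|_{A^{-1}}\le\varepsilon\|v\|_A+7\varepsilon\lambda\lambda_1^{-1/2}|v|\le\Gamma\varepsilon\|v\|_A .
\]
So $\hat\rho=\|r_\varepsilon\|_{A^{-1}}/\|v\|_A$ satisfies $|\hat\rho-\rho|\le\Gamma\varepsilon$. By \eqref{eq:P} we also have $h\hat\rho\le\rho_\varepsilon\le2\hat\rho$.

If the test is passed, then $\Gamma\varepsilon\le h\alpha_n\hat\rho/4$, and hence $\hat\rho\le2\rho$. The perturbation $\xi=P^{-1}(r-r_\varepsilon)$ then obeys $\|\xi\|_A/\|v\|_A\le2\Gamma\varepsilon\le h\alpha_n\rho$.

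Conversely, if $\varepsilon\le h^2\alpha_n\rho/(16\Gamma)$, then $\rho_\varepsilon\ge h\rho/2$ and the test is passed. This gives the lower bound for $\varepsilon$ if at least one halving takes place. If none does, the bound follows from $\rho\le1+\sqrt{\lambda/\lambda_1}\le\Gamma$.
\end{proof}

Since the Rayleigh quotients do not increase, the lemma applies in every step. If a residual vanishes we regard the sequence as constant from then on.

\begin{corollary}
Let the tolerance $\varepsilon_n$ of step $n$ be chosen as in Lemma \ref{lem:inexact}.
\begin{enumerate}
\item[(i)] For $\alpha_n=\alpha$, the conclusions of Theorem \ref{thm:main} hold under its assumptions on $v^0$, and $\varepsilon_n\ge c\rho(v^n)/\Gamma$.
\item[(ii)] For $\alpha_n=\alpha/\log(n+e)$, every $v^0$ with $\theta=\tan\phi_A(v^0,\mathcal E_1)\le c$ gives
\[
\delta(v^n)\le C\theta^2\Bigl(g+\frac1{n+1}\Bigr)q^{2n},\qquad\varepsilon_n\ge\frac{c\,\rho(v^n)}{\Gamma\log(n+e)} .
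\]
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:inexact} with Theorems \ref{thm:main} and \ref{thm:variable}(i). In case (ii) the sum $\Sigma$ is bounded by an absolute constant.
\end{proof}

\section{Diagonal eigenvalue problems and sharpness}\label{sec:examples}

In this section we prove Theorem \ref{thm:sharp} and Theorem \ref{thm:variable}(ii). In both constructions the perturbations turn the component in the first eigenspace into the second one. The room for these perturbations comes from the residual of the remaining components.

Let $V$ be a finite dimensional Euclidean space with norm $\|\cdot\|$, and let
\[
A=I,\qquad E=I-D,\qquad P=h^{-1}I .
\]
Here $D$ is diagonal with $De_1=0$ and $De_2=ge_2$, and its other entries lie in $(g,1)$. Then \eqref{eq:P} holds, $\lambda_1=1$, $\mathcal E_1$ is spanned by $e_1$, and the relative gap is $g$. Moreover
\[
\delta(x)=\frac{(Dx,x)}{\|x\|^2},\qquad r(x)=\frac{(D-\delta(x))x}{1-\delta(x)} .
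\]
Multiply the step $x-hr(x)+\xi$ by $(1-\delta(x))/(1-\gamma_P\delta(x))$. This shows that $(x_n)$ is a PPINVIT sequence, up to positive factors, if
\begin{equation}\label{eq:adm}
\|x_{n+1}-x_n+h_nDx_n\|\le\alpha_nh_n\|(D-\delta(x_n))x_n\|,\qquad h_n=\frac h{1-\gamma_P\delta(x_n)} .
\end{equation}
Note that $h\le h_n\le\min\{1,h+\delta(x_n)\}$.

We use vectors of the form
\[
x_n=z_n+y_n,\qquad z_n=\cos\varphi_n\,e_1+\sin\varphi_n\,e_2,\qquad y_n\perp e_1,e_2,
\]
with $0=\varphi_0\le\varphi_1\le\dots\le\pi/2$. Then $\tan\phi_A(x_0,\mathcal E_1)=\|y_0\|$ and
\begin{equation}\label{eq:rot}
\|z_{n+1}-z_n+h_nDz_n\|\le\varphi_{n+1}-\varphi_n+g\sin\varphi_n .
\end{equation}
Once $\varphi_n=\pi/2$, we continue without perturbations. All later iterates are then orthogonal to $\mathcal E_1$.

\subsection{Fixed tolerance}

Let $g\le1/4$. By Gauss quadrature there is a positive measure $\nu$ with finite support in $(0,1/2)$ that integrates all polynomials of degree at most $2/g+2$ in the same way as $s^{b-1}\,ds$ on $(0,1/2)$. We take $V=\mathbb R^2\oplus L^2(\nu)$, and let $D$ act on $L^2(\nu)$ as multiplication by $g+s$. For an integer $t\ge1$ let $\psi_t$ be the function $(1-h\kappa s)^t$, normalized in $L^2(\nu)$.

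For $t\le1/g$ and $j=0,1,2$ we have
\[
\int s^j(1-h\kappa s)^{2t}\,d\nu=\frac{\Gamma(b+j)}{(2h\kappa t)^{b+j}}\bigl(1+O(1/t)\bigr),
\]
where $\Gamma$ now denotes the gamma function. Indeed, extending the integral to $(0,1/(h\kappa))$ changes it by an exponentially small amount and turns it into a beta integral. It follows that
\begin{equation}\label{eq:moments}
h\,(s\psi_t,\psi_t)=\frac b{2\kappa t}+O(t^{-2}),\qquad h^2\|s\psi_t\|^2=\frac{b(b+1)}{4\kappa^2t^2}+O(t^{-3}).
\end{equation}
Hence $\|(1-h\kappa s)\psi_t\|^2=1-b/t+O(t^{-2})$, and
\begin{equation}\label{eq:psi}
\psi_{t+1}=\Bigl(1+\frac b{2t}+O(t^{-2})\Bigr)(1-h\kappa s)\psi_t .
\end{equation}
With an integer $t_0\ge1$ to be fixed below, we put
\[
t_n=n+t_0,\qquad y_n=R_n\psi_{t_n},\qquad R_{n+1}=(1+\beta_n/t_n)R_n,\qquad0\le\beta_n\le b/2 .
\]

\begin{lemma}\label{lem:step}
There are constants $c_*\le1$ and $C_*$, independent of $t_0$, with the following property. Let $0<R_n\le1$, $gt_n\le1$ and $\epsilon_n=1/t_n+gt_n+R_n^2$. Then \eqref{eq:adm} holds with $\alpha_n=\alpha$ if
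\begin{equation}\label{eq:suff}
\varphi_{n+1}-\varphi_n+g\sin\varphi_n\le\frac{R_n}{t_n}\bigl(c_*(b/2-\beta_n)-C_*\epsilon_n\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Write $t=t_n$. By \eqref{eq:moments},
\[
\delta(x_n)\le g+(Dy_n,y_n)\le C\epsilon_n/t .
\]
Thus $h_n=h+O(\epsilon_n/t)$, and \eqref{eq:psi} gives
\[
y_{n+1}-y_n+h_nDy_n=R_n\Bigl(\frac{\beta_n+b/2}t+(1-\kappa)hs\Bigr)\psi_t+O(R_n\epsilon_n/t).
\]
By \eqref{eq:moments} the norm of this vector is $(R_n/t)(J(\beta_n)+O(\epsilon_n))$, where $J>0$ is defined by
\[
J(\beta)^2=\Bigl(\beta+\frac b2\Bigr)^2+\Bigl(\beta+\frac b2\Bigr)\frac{(1-\kappa)b}\kappa+\frac{(1-\kappa)^2b(b+1)}{4\kappa^2}.
\]
The right-hand side of \eqref{eq:adm} is at least
\[
\alpha hR_n\bigl(\|s\psi_t\|-\delta(x_n)\bigr)\ge\frac{R_n}t(J_*-C\epsilon_n),\qquad J_*=\frac{\alpha\sqrt{b(b+1)}}{2\kappa}.
\]
Using $\alpha^2=1-\kappa^2$ we compute
\[
J(b/2)^2-J_*^2=\frac b{2\kappa}\bigl(2b-(1-\kappa)(b+1)\bigr)=0 .
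\]
The derivative of $J$ is bounded below on $[0,b/2]$ by some constant $c_*\in(0,1]$. Hence $J(\beta_n)\le J_*-c_*(b/2-\beta_n)$, and the assertion follows from \eqref{eq:rot} and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Put $\tau=c_*b/8$. Fix $\epsilon\in(0,1/4]$ with $3C_*\epsilon\le2\tau$, and let $t_0=\lceil1/\epsilon\rceil$. As long as
\begin{equation}\label{eq:range}
gt_n\le\epsilon\qquad\text{and}\qquad R_n^2\le\epsilon,
\end{equation}
we have $C_*\epsilon_n\le2\tau$. Then \eqref{eq:suff} permits two kinds of steps.
\begin{itemize}
\item A \emph{growth step} has $\varphi_n=\varphi_{n+1}=0$ and $\beta_n=b/2-C_*\epsilon_n/c_*\in[b/4,b/2]$.
\item A \emph{rotation step} has $\beta_n=0$ and $\varphi_{n+1}-\varphi_n\le\tau R_n/t_n$. It is permitted if $gt_n\sin\varphi_n\le\tau R_n$.
\end{itemize}
Suppose that $R_0=\theta$ and that the first $n$ steps are growth steps. Then $R_{j+1}^2-R_j^2\ge bR_j^2/(2t_j)$ for $j<n$, so $\sum_{j<n}R_j^2/t_j\le2R_n^2/b\le C$. Hence $\sum_{j<n}\epsilon_j/t_j\le C$. Taking logarithms in the recursion for $R_j$, we obtain
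\begin{equation}\label{eq:growth}
c\,\theta\,t_n^{b/2}\le R_n\le C\,\theta\,t_n^{b/2}.
\end{equation}

(i) Let $\theta=C_3g^{b/2}$ with a large constant $C_3$, and let $g$ be so small that $\theta<\sqrt\epsilon/2$ and $gt_0\le\epsilon$. We make growth steps up to the first index $n_1$ with $R_{n_1}\ge\sqrt\epsilon/2$. Then $R_{n_1}\le\sqrt\epsilon$. By \eqref{eq:growth}, every index reached in this way satisfies $gt_n\le CC_3^{-2/b}$. For large $C_3$, therefore, \eqref{eq:range} remains valid and $n_1$ exists.

We continue with rotation steps of maximal size, shortening the last one. Each full step increases $\varphi_n$ by at least $\tau\sqrt\epsilon/(2t_n)$. So the angle $\pi/2$ is reached at an index with $t_n\le Lt_{n_1}$, where $L=1+\exp(\pi/(\tau\sqrt\epsilon))$. If $C_3$ is large enough, then $gLt_{n_1}\le\min\{\epsilon,\tau\sqrt\epsilon/2\}$, and all these steps are permitted.

(ii) Let $\theta\le cg^{b/2}$ with $c$ small. By \eqref{eq:growth} and induction, growth steps keep $R_j^2\le\epsilon$ as long as $gt_j\le\epsilon$. Put $t_*=\lfloor\epsilon/(2g)\rfloor$, which is at least $t_0$ for small $g$.

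If $t_n\le2t_*$, we use growth steps only. We have $(s\psi_t,\psi_t)\ge c/t$ for $1\le t\le1/g$. For large $t$ this follows from \eqref{eq:moments}, and the finitely many remaining values are positive and independent of $g$. Thus \eqref{eq:growth} gives
\[
\delta(x_n)\ge\tfrac12R_n^2\,(s\psi_{t_n},\psi_{t_n})\ge c\,\theta^2t_n^{b-1}.
\]
This is the assertion, since $g\le1/(n+1)$ and $q\le1$.

If $t_n>2t_*$, we make growth steps until $t_j=t_*$. The amplitude is then $R\ge c\theta g^{-b/2}$. Next we make rotation steps of maximal size for $t_*\le t_j<2t_*$. The sum of $1/t_j$ over this range lies in $[1/2,1]$. Hence $\varphi_j\le\tau R$ throughout, the steps are permitted, and at the final index $n_2$ we have $\tau R/2\le\varphi_{n_2}\le1$.

From then on we choose the perturbation $\gamma_\xi r(x_j)$. Up to positive factors this gives
\[
x_{j+1}=x_j-\tilde h_jDx_j,\qquad\tilde h_j=\frac{1-\gamma}{1-\gamma\delta(x_j)},
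\]
where $1-\gamma\le\tilde h_j\le\min\{1,1-\gamma+\delta(x_j)\}$. The coefficient of $e_1$ stays constant and is at least $1/2$. All other coefficients are multiplied by factors in $[0,q]$. Therefore $\|x_j\|\le2$ and $\delta(x_j)\le Cq^{2(j-n_2)}$, whence $\sum_{j\ge n_2}g\delta(x_j)\le C$. The coefficient of $e_2$ is multiplied by $1-\tilde h_jg\ge q(1-2g\delta(x_j))$, where $2g\delta(x_j)\le1/2$. At step $n$ it is therefore at least $cRq^{n-n_2}$. We obtain
\[
\delta(x_n)\ge c\,gR^2q^{2n}\ge c\,\theta^2g^{1-b}q^{2n}.
\]
Since $n\ge t_*\ge c/g$, this proves the assertion.
\end{proof}

\subsection{Decreasing tolerances}

For the last assertion one eigenvalue on each dyadic scale is enough.

\begin{proof}[Proof of Theorem \ref{thm:variable}(ii)]
The tolerances are nonincreasing and $\Sigma=\infty$. Hence all $\alpha_n$ are positive and $\sum_i\alpha_{2^i}^2=\infty$. Choose $M$ so large that
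\[
\Xi=\Bigl(\sum_{i=1}^M\alpha_{2^i}^2\Bigr)^{1/2}\ge\frac{24\pi}{h\theta}.
\]
For $1\le i\le M$ put $R_i=\theta\alpha_{2^i}/\Xi\le1$ and $\tau_i=h\alpha_{2^i}R_i2^{-i}/24$. Take $g>0$ smaller than $2^{-M-1}$ and than all $\tau_i$. Let the remaining basis vectors $f_1,\dots,f_M$ satisfy $Df_i=2^{-i}f_i$, and set
\[
y_0=\sum_{i=1}^MR_if_i,\qquad y_{n+1}=y_n-h_nDy_n .
\]
Then $\|y_0\|=\theta$. With $\varphi_1=0$ the first step is unperturbed.

Let $2^{i-1}\le n<2^i$. The coefficient of $f_i$ in $y_n$ is at least $(1-2^{-i})^{2^i}R_i\ge R_i/4$. With $\delta=\delta(x_n)$ we get
\[
\|(D-\delta)x_n\|^2\ge(\delta-g)_+^2+\frac{R_i^2}{16}(2^{-i}-\delta)_+^2\ge\frac{R_i^2}{32}(2^{-i}-g)^2\ge\Bigl(\frac{R_i2^{-i}}{12}\Bigr)^2 .
\]
So the right-hand side of \eqref{eq:adm} is at least $2\tau_i$. By \eqref{eq:rot}, any increment $\varphi_{n+1}-\varphi_n\le\tau_i$ is permitted. The permitted increments add up to
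\[
\sum_{i=1}^M2^{i-1}\tau_i=\frac{h\theta\,\Xi}{48}\ge\frac\pi2 .
\]
Hence $\varphi_n=\pi/2$ can be reached with $n\le2^M$.
\end{proof}

\end{document}
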